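\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent \bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\In}{in}

\title{Generic tilt stability of Ky-Fan $\kappa$-norm regularized\\ matrix completion}
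\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that, for almost all data, the tilt stability of low-rank solutions of Ky-Fan $\kappa$-norm regularized matrix completion follows from the sampling pattern alone. Let $r\ge3$ and let the bipartite graph of observed positions be $r(r-1)$-connected. For any $\mathcal C^2$ loss of the observed entries in which the data enter linearly, and for almost all data, every local minimizer of rank at most $r$ is tilt-stable, and it is the only solution if the loss is convex. The number $r(r-1)$ cannot be lowered. The same conclusion holds on a class of expanders. This class contains square Ramanujan patterns with $O(r)$ entries per row and, with high probability, random $n\times m$ patterns ($n\le m$) with $O(m(r+\log m))$ entries. For nuclear norm regularized least squares, one null set of data serves all values of the regularization parameter. No incoherence or small-noise assumption is made. The method also gives generic uniqueness of low-rank solutions of the MaxCut relaxation on highly connected graphs.
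\end{abstract}

\section{Introduction}

Let $\Omega\subset[n]\times[m]$, with $2\le n\le m$, be a set of observed positions. Let $\R^\Omega$ be the space of $n\times m$ matrices vanishing outside $\Omega$, and let $X_\Omega$ be the orthogonal projection of $X$ onto it. For $\kappa\in[n]$, the Ky-Fan norm $\Psi_\kappa(X)$ is the sum of the $\kappa$ largest singular values of $X$. We study the problem
\begin{equation}\label{prob}
\min_{X\in\R^{n\times m}}\Theta(X):=\nu\vartheta(X)+\Psi_\kappa(X)\quad{\rm with}\quad \vartheta(X):=\ell(X_\Omega)-\langle B,X\rangle,
\end{equation}
where $\ell:\R^\Omega\to\R$ is of class $\mathcal C^2$, $B\in\R^\Omega$ is the data matrix and $\nu>0$. For $\ell=\frac12\|\cdot\|_F^2$ and $\kappa=n$, this is the usual convex estimator for noisy matrix completion \cite{MHT}, which we call the \emph{least squares model}. The \emph{sampling graph} $G_\Omega$ has the $n$ rows and the $m$ columns as vertices, and $\Omega$ as edge set.

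The loss does not see the missing entries and $\Psi_\kappa$ is not strictly convex. So even the least squares model may have many solutions, which disagree precisely on the entries that one wants to predict. We ask which sampling graphs make a low-rank solution unique and Lipschitz stable.

\subsection{Related work}

Tilt stability goes back to Poliquin and Rockafellar \cite{PR}. Liu, Pan and Song \cite{LPS} studied it for the sum of $\Psi_\kappa$ and a locally convex smooth function, with matrix completion among the motivating applications. Their criterion has the form $\Ker\nabla^2\vartheta(\overline X)\cap\Upsilon=\{0\}$, where $\Upsilon$ is built from singular vectors at the solution $\overline X$. For the nuclear norm it is due to Nghia \cite{Nghia}. See \cite{CHNS,SHN} for other regularizers and Hoheisel and Paquette \cite{HP} for uniqueness criteria. These conditions are tested at a given solution, and they leave open when the test will be passed.

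For the Lasso, Tibshirani \cite{Tib} proved almost sure uniqueness when the design matrix has a density. Semidefinite programs with generic data are nondegenerate \cite{AHO,DU}, and semi-algebraic problems behave well after a generic linear perturbation \cite{BDL,DIL}. These results do not apply to \eqref{prob}. The sampling operator is not generic, and the data move only in the subspace $\R^\Omega$, which is a null set of linear perturbations. Indeed, if only the diagonal of a $2\times2$ matrix is observed, uniqueness fails on an open set of data.

Recovery theorems such as \cite{CR,Yan} give uniqueness in nuclear norm minimization when the data are exact random samples of an incoherent low-rank matrix. The analysis of the noisy problem in \cite{CCFMY} also uses incoherence, together with a bound on the noise level.

Connectivity has a long history in related geometric questions. The condition $\Ker\nabla^2\vartheta\cap\Upsilon=\{0\}$ for \eqref{prob} is a variant of the strong Arnold property, whose link with nondegeneracy is explained by Laurent and Varvitsiotis \cite{LV}. Lov\'asz, Saks and Schrijver \cite{LSS} showed that connectivity governs the existence of orthogonal representations in general position. Vill\'anyi \cite{Vil} proved the conjecture of Lov\'asz and Yemini \cite{LY} that $d(d+1)$-connected graphs are rigid in $\R^d$. Garamv\"olgyi, Jackson, Jord\'an and Vill\'anyi \cite{GJJV} showed that connectivity $O(r^3)$ determines a generic matrix of rank $r$ among matrices of that rank. These theorems concern generic or general position configurations. In our problem the configuration is selected by optimization and may be very special even for generic data. Moreover, the competing solutions may have any rank.

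\subsection{Main contribution}

Suppose that $r\ge3$ and $G_\Omega$ is $r(r-1)$-connected, or that $G_\Omega$ is a $(2r+2)$-expander in the sense of Definition \ref{def-exp}. Theorem \ref{main} states that, for fixed $\ell,\nu,\kappa$ and almost every $B$, each local minimizer of \eqref{prob} of rank at most $r$ is tilt-stable. The function $\ell$ need not be convex, even locally. If $\kappa=n$ and $\nabla^2\ell$ is positive definite, the null set can be chosen independently of $\nu$, so $\nu$ may be tuned on the data.

Theorem \ref{sharp} shows that $r(r-1)$ is the exact connectivity threshold. The expansion hypothesis needs fewer observations. By Lemma \ref{lem-exp}, it holds for square Ramanujan patterns with at least $64r+80$ entries per row, and with high probability for random patterns with a sufficiently large multiple of $m(r+\log m)$ entries. Corollary \ref{cor-sdp} gives a counterpart for sparse semidefinite programs.

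The proof is a dimension count. We divide the dual feasible set into manifolds on which the linear dependencies among the rows of the leading singular vectors do not change. Positive semidefiniteness forces additional equations on the tangent spaces (Lemma \ref{lem-tan}). Summing them along a suitable chain of subspaces shows that the degenerate manifolds are too small to be reached from generic data (Theorem \ref{thm-dim}).

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$. The symbols $\Sy^k$ and $\Sy^k_+$ stand for the symmetric and the positive semidefinite $k\times k$ matrices, $I$ for an identity matrix, and $e_i$ for a coordinate vector. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. For vectors, $x\odot y:=xy^\top+yx^\top$. For $X\in\R^{n\times m}$, put
\[
\mathcal B(X):=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.
\]
In a graph, $\N(i)$ is the set of neighbors of $i$, $\N(A):=\bigcup_{i\in A}\N(i)$ and $\partial A:=\N(A)\setminus A$. The words ``null'' and ``almost every'' refer to Lebesgue measure.

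\section{Preliminaries}

\subsection{Tilt stability and the subdifferential of $\Psi_\kappa$}

\begin{definition}{\rm(see \cite{PR})}
A point $\overline X$ is a tilt-stable local minimizer of $\Theta$ if, for some $\varepsilon>0$, the mapping
\[
M_\varepsilon(\Delta):=\mathop{\arg\min}_{\|X-\overline X\|_F\le\varepsilon}\big\{\Theta(X)-\langle\Delta,X\rangle\big\}
\]
satisfies $M_\varepsilon(0)=\{\overline X\}$ and is single-valued and Lipschitz near $0\in\R^{n\times m}$.
\end{definition}

A tilt-stable local minimizer of a convex function is its only minimizer.

The norm $\Psi_\kappa$ is the support function of $\mathbb B_\kappa:=\{\Gamma\,|\,\|\Gamma\|\le1,\ \|\Gamma\|_*\le\kappa\}$. Thus $\Gamma\in\partial\Psi_\kappa(X)$ means that $\Gamma\in\mathbb B_\kappa$ and $\langle\Gamma,X\rangle=\Psi_\kappa(X)$. Equivalently, $X$ is normal to $\mathbb B_\kappa$ at $\Gamma$, that is, $\Gamma$ is the projection of $X+\Gamma$ onto $\mathbb B_\kappa$. The set $\mathbb B_n$ is the spectral unit ball, and $\Pi$ denotes the projection onto it.

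For $\Gamma\in\mathbb B_n$, let $R=R(\Gamma)\ge0$ be the multiplicity of the singular value $1$. Choose $U\in\R^{n\times R}$ and $V\in\R^{m\times R}$ with orthonormal columns such that $\Gamma V=U$ and $\Gamma^\top U=V$, and set
\[
\Upsilon(\Gamma):=\{USV^\top\,|\,S\in\Sy^R\}.
\]
The matrix $I-\mathcal B(\Gamma)$ is positive semidefinite, and the columns of $\binom UV$ form a basis of its kernel. The following facts can be read off from the description of $\partial\Psi_\kappa$ in \cite[Lemma 3.1]{LPS}.

\begin{lemma}\label{lem-sub}
{\rm(i)} $\Gamma\in\partial\Psi_n(X)$ if and only if $\Gamma\in\mathbb B_n$ and $X=USV^\top$ with $S\in\Sy^R_+$.

{\rm(ii)} If $\Gamma\in\partial\Psi_\kappa(X)$ and $\rank X\ge\kappa$, then $\rank(X+\Gamma)=\rank X$.
\end{lemma}

\begin{lemma}\label{lem-crit}{\rm(see \cite[Theorem 4.6]{Nghia} and \cite[Corollary 4.1]{LPS})}
Let $\vartheta$ be convex and of class $\mathcal C^2$, let $\overline X$ minimize $\nu\vartheta+\Psi_n$, and let $\overline\Gamma=-\nu\nabla\vartheta(\overline X)$. Then $\overline X$ is tilt-stable if and only if $\Ker\nabla^2\vartheta(\overline X)\cap\Upsilon(\overline\Gamma)=\{0\}$.
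\end{lemma}

For nonconvex losses we use the next lemma instead.

\begin{lemma}\label{lem-proj}
The mapping $\Pi$ is smooth on the open set $\mathcal O$ of matrices with no singular value equal to $1$. If $\Gamma\in\partial\Psi_n(X)$ and $\rank X=R(\Gamma)$, then $Z=X+\Gamma\in\mathcal O$, the derivative $\Pi'(Z)$ is self-adjoint, and $\Ker\Pi'(Z)\subset\Upsilon(\Gamma)$.
\end{lemma}
\begin{proof}
We have $\mathcal B(\Pi(Z))=g(\mathcal B(Z))$ with $g(\tau)=\max\{-1,\min\{\tau,1\}\}$. For $Z\in\mathcal O$, the function $g$ is analytic near the spectrum of $\mathcal B(Z)$. In an eigenbasis of $\mathcal B(Z)$, the derivative of the matrix function $g$ is entrywise multiplication by the divided differences of $g$; see \cite[Theorem V.3.3]{Bhatia}. Hence $\Pi'(Z)$ is self-adjoint.

For $Z=X+\Gamma$ as stated, Lemma \ref{lem-sub} (i) shows that $Z\in\mathcal O$. It also shows that $P_\pm=\binom{U}{\pm V}$ span the spectral subspaces of $\mathcal B(Z)$ for $(1,\infty)$ and $(-\infty,-1)$. A divided difference vanishes only if both eigenvalues lie in the same one of these intervals. So $\Pi'(Z)H=0$ gives $\mathcal B(H)=P_+S_+P_+^\top+P_-S_-P_-^\top$ with $S_\pm\in\Sy^R$, and then $H=U(S_+-S_-)V^\top$.
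\end{proof}

\subsection{Semi-algebraic sets}

We use the following standard facts; see \cite[Chapters 2 and 9]{BCR}. A semi-algebraic set is a finite disjoint union of smooth semi-algebraic manifolds. In particular, if its dimension is less than $k$, its image under a $\mathcal C^1$ mapping into $\R^k$ is null. A semi-algebraic subset of such a manifold with empty relative interior has smaller dimension. Semi-algebraic mappings do not increase dimension. If all fibers of such a mapping have dimension at most $k$, the dimension of its domain exceeds that of its image by at most $k$.

\subsection{Connectivity and expansion}

A graph is $k$-connected if it has more than $k$ vertices and stays connected after fewer than $k$ vertices are deleted. All its degrees are then at least $k$.

\begin{definition}\label{def-exp}
Let $t\ge1$ be an integer. A vertex set is $t$-closed if every vertex outside it has at most $t$ neighbors in it. A graph with vertex set $\V$ is a $t$-expander if $|\partial A|\ge2t|A|$ whenever $A\cup\partial A$ is contained in a $t$-closed set other than $\V$.
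\end{definition}

A $t$-expander that is not complete is $(t+1)$-connected. Indeed, suppose that deleting at most $t$ vertices disconnects it, and let $A$ be one of the components. Then $|\partial A|\le t$ and $A\cup\partial A\ne\V$ is $t$-closed, contrary to the definition. The next lemma is proved in Appendix A.

\begin{lemma}\label{lem-exp}
Let $r\ge1$.
\begin{itemize}
\item[(i)] Suppose that $n=m$, that $G_\Omega$ is $d$-regular with $d\ge64r+80$, and that the zero-one matrix of $\Omega$ has second singular value at most $2\sqrt d$. Then $G_\Omega$ is a $(2r+2)$-expander.
\item[(ii)] Suppose that each position belongs to $\Omega$ independently with probability $p\ge20(r+1)/n$. Then $G_\Omega$ is a $(2r+2)$-expander with probability at least $1-10m\,e^{-pn/200}$.
\end{itemize}
\end{lemma}

Bipartite Ramanujan graphs satisfy the spectral condition in (i), and there are infinitely many of each degree $d\ge3$ by \cite{MSS}.

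\section{Dimension of the set of degenerate pairs}\label{sec3}

In this section $G$ is any simple graph on $\V=[N]$. The set $E$ is either its edge set, or its edge set together with all pairs $ii$. Let $\Sy_E\subset\Sy^N$ be the space of matrices supported on $E$, which has dimension $|E|$, and let $Y_E$ be the projection of $Y$ onto it. Put
\[
\mathcal L:=(I+\Sy_E)\cap\Sy^N_+ .
\]
For $L\in\mathcal L$ of corank $R$, let the columns of $P\in\R^{N\times R}$ be a basis of $\Ker L$. The rows $p_1,\dots,p_N$ of $P$, written as column vectors, span $\R^R$. Define
\[
F_i:=\spn\{p_j\,|\,ij\in E\}\quad{\rm for}\ i\in\V .
\]
We always have $p_i\in F_i$. This is clear if $ii\in E$, and otherwise it follows from $LP=0$ and $L_{ii}=1$.

\begin{definition}
The matrix $L\in\mathcal L$ is spanning if $F_i=\R^R$ whenever $p_i\ne0$. The set of degenerate pairs of rank at most $r$ is
\[
\mathcal E_r:=\big\{(L,Y_E)\,\big|\,L\in\mathcal L\ \text{is not spanning},\ Y\in\Sy^N_+,\ LY=0,\ \rank Y\le r\big\}.
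\]
\end{definition}

Since $p_i\in F_i$, a matrix that is not spanning has $R\ge2$.

\begin{lemma}\label{lem-inj}
If $L$ is spanning, then $S\mapsto(PSP^\top)_E$ is injective on $\Sy^R$.
\end{lemma}
\begin{proof}
If $(PSP^\top)_E=0$, then $Sp_i\perp F_i$ for all $i$. Hence $Sp_i=0$ for all $i$, and $S=0$.
\end{proof}

\subsection{Strata and their tangent spaces}

Let $a(L)$ be the rank of $S\mapsto(PSP^\top)_E$. It is also the rank of the adjoint mapping $\Sy_E\ni H\mapsto P^\top HP$. Partition $\mathcal L$ into finitely many smooth semi-algebraic manifolds, called \emph{strata}, on each of which $a(L)$ and all the numbers
\begin{equation}\label{const}
\dim\{x\in\Ker L\,|\,x_j=0\ \text{for all}\ j\in J\},\qquad J\subset\V,
\end{equation}
are constant. These numbers determine $R$ and the rank of each subfamily of the $p_i$, so they determine whether $L$ is spanning.

For the rest of this section, fix a stratum $\mathcal M$ and a point $L\in\mathcal M$. Let $\mathcal T\subset\Sy_E$ be the tangent space at $L$, and write $\codim\mathcal M=|E|-\dim\mathcal T$. For a subspace $W\subset\R^R$, put
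\[
\I(W):=\{i\in\V\,|\,p_i\in W\}\quad{\rm and}\quad\rho_i(W):=\dim(F_i+W)-\dim W .
\]

\begin{lemma}\label{lem-tan}
Let $H\in\mathcal T$. Then $P^\top HP=0$. If in addition $H_{jl}=0$ for all $j,l\notin\I(W)$, then $\sum_jH_{ij}p_j\in W$ for every $i\in\V$.
\end{lemma}
\begin{proof}
Take a smooth curve $L(\tau)$ in $\mathcal M$ with $L(0)=L$ and $L'(0)=H$. The subspaces in \eqref{const} have constant dimension along it, so they vary smoothly. Hence each $x\in\Ker L$ that vanishes on $J$ extends to a smooth curve $x(\tau)\in\Ker L(\tau)$ that vanishes on $J$. Its derivative $\dot x$ at $0$ vanishes on $J$ and satisfies
\[
L\dot x=-Hx .
\]
Taking $J=\emptyset$ and multiplying by $P^\top$ gives $P^\top HP=0$.

Now take $J=\I(W)$ and $x=Pu$ with $u\perp W$. By the assumption on $H$, the vector $Hx$ is supported on $J$. Therefore $\dot x^\top L\dot x=-\dot x^\top Hx=0$. Since $L$ is positive semidefinite, $L\dot x=0$, so $HPu=0$. This holds for all $u\perp W$, which is the second assertion.
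\end{proof}

It follows that $\delta:=\codim\mathcal M-a(L)$ is nonnegative. It is the codimension of $\mathcal T$ in $\{H\in\Sy_E\,|\,P^\top HP=0\}$.

A \emph{flat} is a subspace spanned by some of the $p_i$; the subspace $\{0\}$ is included. For flats $W\subsetneq W'$, call $\V'=\I(W')\setminus\I(W)$ their \emph{layer}. Let $\pi$ be the orthogonal projection of $\R^R$ with kernel $W$, and define
\begin{align*}
\iota(W,W')&:=\dim\spn\{\pi p_i\odot\pi f\,|\,i\in\V',\ f\in F_i\cap W'\},\\
\Out(W,W')&:=\sum_{i\in\V'}\rho_i(W'),\qquad
\In(W,W'):=\sum_{l\in\I(W)}\big(\rho_l(W)-\rho_l(W')\big).
\end{align*}
Also put $z:=\sum_{i\in\I(\{0\})}\dim F_i$.

\begin{lemma}\label{lem-codim}
For every chain of flats $\{0\}=W_0\subsetneq\dots\subsetneq W_q=\R^R$,
\[
\codim\mathcal M\ge z+\sum_{s=1}^q\big[\iota(W_{s-1},W_s)+\Out(W_{s-1},W_s)\big].
\]
\end{lemma}
\begin{proof}
Let $\V_0=\I(W_0)$, and let $\V_s$ be the layer of $W_{s-1}\subsetneq W_s$. Let $E_s$ consist of the elements of $E$ that meet $\V_s$ and no $\V_h$ with $h<s$. The sets $E_0,\dots,E_q$ partition $E$. Let $\mathcal T_s$ be the space of $H\in\mathcal T$ supported on $E_0\cup\dots\cup E_s$, and let $\mathcal T_{-1}=\{0\}$. The mapping $H\mapsto H_{E_s}$ on $\mathcal T_s$ has kernel $\mathcal T_{s-1}$. By Lemma \ref{lem-tan}, its image lies in
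\[
\mathcal K_s:=\Big\{H\in\Sy_{E_s}\ \Big|\ \sum_jH_{ij}p_j\in W_s\ \text{for all}\ i\in\V_s\Big\}.
\]
The condition at $i$ consists of $\rho_i(W_s)$ independent equations in the entries $H_{ij}$ with $j\notin\I(W_s)$. Different $i\in\V_s$ involve different entries. So $\mathcal K_s$ has codimension $z$ in $\Sy_{E_s}$ if $s=0$, and codimension $\Out(W_{s-1},W_s)$ otherwise.

For $s\ge1$, let $\pi$ have kernel $W_{s-1}$ and put $\Lambda(H)=\pi P^\top HP\pi$. If $H\in\mathcal T_s$, then $\Lambda(H_{E_s})=\Lambda(H)=0$. We claim that $\Lambda$ has rank at least $\iota(W_{s-1},W_s)$ on $\mathcal K_s$. Given $i\in\V_s$ and $f\in F_i\cap W_s$, write $f=\sum_{j:\,ij\in E}c_jp_j$, and then replace $c_j$ by $0$ for $j\in\I(W_{s-1})$. The matrix $e_i\odot c$ belongs to $\mathcal K_s$, and $\Lambda(e_i\odot c)=\pi p_i\odot\pi f$. This proves the claim. Consequently $\dim\mathcal T_0\le|E_0|-z$, and for $s\ge1$,
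\[
\dim\mathcal T_s-\dim\mathcal T_{s-1}\le|E_s|-\Out(W_{s-1},W_s)-\iota(W_{s-1},W_s).
\]
Summing these inequalities gives the result.
\end{proof}

A set $J\subset\V'$ is a \emph{basis of the layer} if the vectors $\pi p_i$, $i\in J$, form a basis of $\pi W'$. Every vertex of $\V'$ belongs to such a set. The next proof uses the double counting familiar from Shearer's inequality.

\begin{lemma}\label{lem-basis}
If $J$ is a basis of the layer $\V'$ of $W\subsetneq W'$, then
\[
2\iota(W,W')+\Out(W,W')\ge\sum_{i\in J}\big(1+\rho_i(W)\big)+\sum_{i\in\V'\setminus J}\rho_i(W').
\]
\end{lemma}
\begin{proof}
Identify $\pi W'$ with $\R^J$ so that $\pi p_i=e_i$ for $i\in J$. The space $\pi(F_i\cap W')$ contains $e_i$ and has dimension $g_i=\rho_i(W)-\rho_i(W')$. Let $\mathcal C$ be the space of $J\times J$ matrices whose $i$th column lies in $\pi(F_i\cap W')$ for each $i$. Let $\mathcal C_0$ be its subspace of skew-symmetric matrices. Symmetrizing the elements of $\mathcal C$ shows that $\iota(W,W')\ge\sum_{i\in J}g_i-\dim\mathcal C_0$.

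Choose $\dim\mathcal C_0$ positions above the diagonal whose entries are independent linear functionals on $\mathcal C_0$. Those that involve the index $i$ are, up to sign, entries of column $i$. This column has zero $i$th entry, so it ranges over a space of dimension at most $g_i-1$. Each position involves two indices, whence $2\dim\mathcal C_0\le\sum_{i\in J}(g_i-1)$. Thus $2\iota(W,W')\ge\sum_{i\in J}(g_i+1)$. Adding $\Out(W,W')$ completes the proof.
\end{proof}

\subsection{Highly connected graphs}

Define the \emph{cost} $c(W,W'):=2\iota(W,W')+\Out(W,W')+\In(W,W')$. Along a chain from $\{0\}$ to $\R^R$, the terms $\In$ telescope, and their sum is $z$ plus the sum of the terms $\Out$. Lemma \ref{lem-codim} therefore reads
\begin{equation}\label{cost}
2\codim\mathcal M\ge z+\sum_{s=1}^qc(W_{s-1},W_s).
\end{equation}
Note that a vertex $l\in\I(W)$ with a neighbor $i$ in the layer contributes at least $1$ to $\In(W,W')$, because $p_i\in(F_l\cap W')\setminus W$. We call a flat $W$ \emph{anchored} if $F_l\subset W$ for some vertex $l$.

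\begin{lemma}\label{lem-sep}
Let $G$ be $k$-connected. Suppose that the layer $\V'$ of $W\subsetneq W'$ contains a vertex $i$ with $F_i\subset W'$, and that $W'\ne\R^R$ or $W$ is anchored. Then the set
\[
\Sigma:=\{j\in\V'\,|\,\rho_j(W')>0\}\cup\{l\in\I(W)\,|\,\rho_l(W)>\rho_l(W')\}
\]
has at least $k$ elements. In particular, $\Out(W,W')+\In(W,W')\ge k$.
\end{lemma}
\begin{proof}
The set $\V'\setminus\Sigma$ contains $i$. Its neighbors lie in $\I(W')$, and those in $\I(W)$ belong to $\Sigma$. So it has no neighbor outside $\V'\cup\Sigma$. Some vertex does lie outside $\V'\cup\Sigma$, namely a vertex outside $\I(W')$ or a vertex $l$ with $F_l\subset W$. Hence deleting $\Sigma$ disconnects $G$.
\end{proof}

\begin{proposition}\label{prop-conn}
Let $G$ be $k$-connected, and suppose that $L$ is not spanning.
\begin{itemize}
\item[(i)] We have $\codim\mathcal M\ge\sqrt{k+1}\,R$.
\item[(ii)] If $G$ has no triangle and $k=r(r-1)$ with an integer $r\ge2$, then $\codim\mathcal M\ge rR$.
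\end{itemize}
\end{proposition}
\begin{proof}
Put $\gamma=\sqrt{k+1}$ for (i) and $\gamma=r$ for (ii). Let $W\ne\R^R$ be a flat that is zero or anchored. We shall find a chain from $W$ to an anchored flat $\widehat W\supsetneq W$ whose total cost, increased by $z$ if $W=\{0\}$, is at least $2\gamma(\dim\widehat W-\dim W)$. Concatenating such chains and using \eqref{cost} proves the proposition.

Choose $i\notin\I(W)$ that minimizes $d:=\rho_i(W)$. Let $W'=W+F_i$, which is anchored, and let $\V'$ be the layer of $W\subsetneq W'$. If $W=\{0\}$, then $W'\ne\R^R$ because $L$ is not spanning. So Lemma \ref{lem-sep} applies to $W\subsetneq W'$.

For (i), take a basis $J$ of $\V'$ that contains $i$. Since $i\notin\Sigma$, Lemma \ref{lem-basis} gives
\[
c(W,W')\ge d(d+1)+|\Sigma\setminus J|\ge d^2+k+1\ge2\sqrt{k+1}\,d,
\]
and $\widehat W=W'$ works.

For (ii), let $A=\{j\in\V'\,|\,F_j\subset W'\}$. By the minimality of $d$, we have $W+F_j=W'$ for all $j\in A$. Put $W^\circ=W+\spn\{p_j\,|\,j\in A\}$, $d_1=\dim W^\circ-\dim W\ge1$ and $d_2=d-d_1$. We distinguish two cases.

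\medskip\noindent
{\bf Case 1: $d_2\le1$.} The vertices of $A$ produce all products $x\odot y$ with $x\in\pi W^\circ$ and $y\in\pi W'$. If $d_2=1$, a vertex $l\in\V'\setminus\I(W^\circ)$ also produces $\pi p_l\odot\pi p_l$. Hence $2\iota(W,W')=d(d+1)$. By Lemma \ref{lem-sep},
\[
c(W,W')-2rd\ge d(d+1)+k-2rd=(r-d)(r-d-1)\ge0 .
\]
We take $\widehat W=W'$.

\medskip\noindent
{\bf Case 2: $d_2\ge2$.} Now $d\ge3$. Take a basis $J_1\subset A$ of the layer of $W\subsetneq W^\circ$ and a basis $J_2$ of the layer of $W^\circ\subsetneq W'$. Put $J=J_1\cup J_2$, so that $|J|=d$. For $j\in\V'$, define
\[
w_j=\rho_j(W^\circ)\ \text{ if }p_j\in W^\circ,\qquad w_j=\rho_j(W')\ \text{ otherwise}.
\]
Every $j\in\V'$ has $\rho_j(W^\circ)\ge d-d_1=d_2$. Thus $w_j\ge2$ if $p_j\in W^\circ$. Otherwise $j\notin A$, so $w_j\ge1$. Each vertex of $J_1$ contributes $d_2$ to $\In(W^\circ,W')$, and therefore
\[
\In(W,W^\circ)+\In(W^\circ,W')\ge\In(W,W')+d_1d_2 .
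\]
Apply Lemma \ref{lem-basis} to both layers. Since $d_1(d+1)+d_2(d_2+1)+d_1d_2=d(d+1)$, we obtain
\begin{equation}\label{C}
C:=c(W,W^\circ)+c(W^\circ,W')\ge d(d+1)+\sum_{j\in\V'\setminus J}w_j+\In(W,W').
\end{equation}

\noindent
{\bf Subcase 2.1: some neighbor $j\in\V'$ of $i$ has $w_j=1$.} Then $\widehat W=W'+F_j$ has dimension $\dim W'+1$, and $\iota(W',\widehat W)=1$. Let $\V''$ be the layer of $W'\subsetneq\widehat W$. We claim that
\begin{equation}\label{C2}
C+c(W',\widehat W)\ge d^2+2k+3 .
\end{equation}

Suppose first that some $l\in\V''$ has $F_l\subset\widehat W$. As $W'$ is anchored, Lemma \ref{lem-sep} gives $c(W',\widehat W)\ge2+k$. Each vertex of $(\{i\}\cup\N(i))\setminus J$ contributes at least $1$ to the last two terms of \eqref{C}. So $C\ge d(d+1)+k+1-d$, and \eqref{C2} follows.

Suppose next that there is no such $l$. Then each vertex of $\V''$ contributes at least $1$ to $\Out(W',\widehat W)$. The set $\N(i)\cup\N(j)$ lies in $\I(W)\cup\V'\cup\V''$, and it has at least $2k$ elements because $G$ has no triangle. Each of its elements outside $J$ contributes at least $1$ to the last two terms of \eqref{C} or to $\Out(W',\widehat W)$. In addition, $j$ contributes $1$ to $\In(W',\widehat W)$. The total cost is at least $d(d+1)+(2k-d)+2+1$, which is again \eqref{C2}.

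Finally,
\[
d^2+2k+3-2r(d+1)=(d-r)^2+(r-1)(r-3)\ge0,
\]
where for $r=2$ we use $d\ge3$. Hence the chain $W\subsetneq W^\circ\subsetneq W'\subsetneq\widehat W$ works.

\medskip\noindent
{\bf Subcase 2.2: every neighbor $j\in\V'$ of $i$ has $w_j\ge2$.} Let $h=|\N(i)\cap\I(W)|$. At least $k+1-h$ vertices of $\{i\}\cup\N(i)$ lie in $\V'$, and $w_i\ge2$ as well. So \eqref{C} gives
\[
C\ge d(d+1)+2(k+1-h-d)+h=d^2-d+2k+2-h .
\]
If $W=\{0\}$, then $z\ge h$, and
\[
C+z-2rd\ge(d-r)(d-r-1)+(r-1)(r-2)\ge0 .
\]
If $W\ne\{0\}$ and $h\le2r-2-d$, then $C-2rd\ge(d-r)^2+(r-2)^2\ge0$. In both situations the chain $W\subsetneq W^\circ\subsetneq W'$ works.

It remains to treat $W\ne\{0\}$ and $h\ge2r-1-d$. The flat $\widehat W=W+\R p_i$ is anchored because $W$ is. Lemma \ref{lem-basis} with the basis $\{i\}$ gives $c(W,\widehat W)\ge1+d+h\ge2r$, as required.
\end{proof}

\subsection{Expanders}

\begin{proposition}\label{prop-exp}
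Let $G$ be a $(2r+2)$-expander with $r\ge1$. Suppose that $L$ is not spanning and $\delta\le1$. Then, for some integer $d$ with $0\le d<R$,
\[
\codim\mathcal M\ge\binom{d+1}2+(r+2)(R-d).
\]
\end{proposition}
\begin{proof}
Put $t=2r+2$. We first show that, for every subspace $W$ and every $j\notin\I(W)$,
\begin{equation}\label{few}
|\N(j)\cap\I(W)|\le\dim F_j .
\end{equation}
Consider the vectors $c$ supported on $\N(j)\cap\I(W)$ with $P^\top c=0$. For each of them, $H=e_j\odot c\in\Sy_E$ satisfies $P^\top HP=0$. If $H\in\mathcal T$, Lemma \ref{lem-tan} gives $c_ip_j\in W$ for all $i\in\I(W)$, so $c=0$. Hence these vectors form a space of dimension at most $\delta$. It follows that $|\N(j)\cap\I(W)|\le\dim(F_j\cap W)+1$. This proves \eqref{few}, since $p_j\in F_j\setminus W$.

Let $W_0$ be the span of those $p_i$ for which $\dim F_i>t$. By \eqref{few}, the set $\I(W)$ is $t$-closed for every $W\supset W_0$. If $W_0\ne\{0\}$, Lemma \ref{lem-basis} with a basis of such vertices gives
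\begin{equation}\label{high}
\iota(\{0\},W_0)+\Out(\{0\},W_0)\ge(r+2)\dim W_0 .
\end{equation}
If $W_0=\R^R$, Lemma \ref{lem-codim} now gives the assertion with $d=0$.

Otherwise, construct $W_0\subsetneq W_1\subsetneq\dots\subsetneq W_q=\R^R$ as follows. Among the vertices $i\notin\I(W_0)$ with $\rho_i(W_{s-1})>0$, choose one that minimizes $d_s:=\rho_i(W_{s-1})$, and put $W_s=W_{s-1}+F_i$. Then $d_1<R$, either because $W_0\ne\{0\}$ or because $L$ is not spanning. Every vertex $j$ in the layer of $W_{s-1}\subsetneq W_s$ has $\rho_j(W_{s-1})\ge d_s$. So Lemma \ref{lem-basis} gives
\begin{equation}\label{step}
\iota(W_{s-1},W_s)+\Out(W_{s-1},W_s)\ge\binom{d_s+1}2+\frac12\Out(W_{s-1},W_s).
\end{equation}

For $1\le s<q$, the set $A_s=\{i\notin\I(W_0)\,|\,F_i\subset W_s\}$ has at least $s$ elements. Moreover, $A_s\cup\partial A_s$ lies in the $t$-closed set $\I(W_s)\ne\V$, so $|\partial A_s|\ge2t|A_s|$. At most $t|A_s|$ vertices of $\partial A_s$ belong to the $t$-closed set $\I(W_0)$. Hence $D_s=\partial A_s\setminus\I(W_0)$ has at least $ts$ elements, and we can successively choose disjoint sets $D_s'\subset D_s$ of size $t$.

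A vertex $j\in D_s'$ is not in $A_s$, so $\rho_j(W_s)\ge d_{s+1}$. It lies in the layer of $W_{h-1}\subsetneq W_h$ for some $1\le h\le s$, and it contributes $\rho_j(W_h)\ge d_{s+1}$ to $\Out(W_{h-1},W_h)$. Therefore
\[
\sum_{s=1}^q\Out(W_{s-1},W_s)\ge t\sum_{s=2}^qd_s .
\]
Combining this with \eqref{high}, \eqref{step} and Lemma \ref{lem-codim}, we get
\[
\codim\mathcal M\ge(r+2)\dim W_0+\binom{d_1+1}2+\Big(1+\frac t2\Big)\sum_{s=2}^qd_s .
\]
This is the assertion with $d=d_1$.
\end{proof}

We can now bound the dimension of the semi-algebraic set $\mathcal E_r$.

\begin{theorem}\label{thm-dim}
\begin{itemize}
\item[(i)] Let $r\ge2$. If $G$ is $(r^2-1)$-connected, or has no triangle and is $r(r-1)$-connected, then $\dim\mathcal E_r\le|E|-(2r-3)$.
\item[(ii)] If $G$ is connected, then $\dim\mathcal E_1\le|E|-1$.
\item[(iii)] If $r\ge1$ and $G$ is a $(2r+2)$-expander, then $\dim\mathcal E_r\le|E|-2$.
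\end{itemize}
\end{theorem}
\begin{proof}
The matrices in $\Sy^R_+$ of rank at most $r$ form a set of dimension $f=\sum_{j=1}^R\min\{j,r\}$. Each $Y$ in the definition of $\mathcal E_r$ equals $PSP^\top$ for such a matrix $S$. So the part of $\mathcal E_r$ over a stratum $\mathcal M$ of non-spanning matrices has dimension at most
\begin{equation}\label{fiber}
|E|-\codim\mathcal M+\min\{a(L),f\}.
\end{equation}
In (i), Proposition \ref{prop-conn} gives $\codim\mathcal M\ge rR$, and $rR-f\ge(r-1)+(r-2)$ because $R\ge2$. In (ii), it gives $\codim\mathcal M\ge\sqrt2R>f$. In (iii), the quantity \eqref{fiber} is at most $|E|-\delta$, so we may assume $\delta\le1$. Since $f\le\binom{d+1}2+r(R-d)$, Proposition \ref{prop-exp} then gives $\codim\mathcal M\ge f+2$.
\end{proof}

\section{Generic tilt stability}

We apply Section \ref{sec3} to the bipartite graph $G=G_\Omega$ with $E=\Omega$. Then $\mathcal L$ consists of the matrices $I-\mathcal B(\Gamma)$ with $\Gamma\in\R^\Omega\cap\mathbb B_n$, and we identify such a matrix with $\Gamma$. For $P=\binom UV$, we have $(PSP^\top)_E=\mathcal B((USV^\top)_\Omega)$. By Lemma \ref{lem-sub} (i), $\mathcal E_r$ is thus identified with the set of pairs $(\Gamma,X_\Omega)$ such that $\rank X\le r$ and $\Gamma\in\R^\Omega\cap\partial\Psi_n(X)$ is not spanning. Lemma \ref{lem-inj} becomes
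\begin{equation}\label{ker}
\{H\in\Upsilon(\Gamma)\,|\,H_\Omega=0\}=\{0\}\quad\text{for every spanning }\Gamma .
\end{equation}
We consider two hypotheses on the sampling graph:
\begin{itemize}
\item[(H1)] $r\ge3$ and $G_\Omega$ is $r(r-1)$-connected;
\item[(H2)] $r\ge1$ and $G_\Omega$ is a $(2r+2)$-expander.
\end{itemize}
Under either one, $\dim\mathcal E_r\le|\Omega|-2$ by Theorem \ref{thm-dim}. Also $G_\Omega$ is $2r$-connected, so $n\ge2r$ and $|\Omega|\ge r(n+m)$.

The next lemma is needed only for $\kappa<n$. It is proved in Appendix B.

\begin{lemma}\label{lem-kyfan}
Let $R<\kappa<n$, and let $\mathcal M$ be a stratum of spanning matrices with corank $R$ and codimension $\binom{R+1}2$. Then $\{\Gamma\in\mathcal M\,|\,\|\Gamma\|_*=\kappa\}$ has empty interior in $\mathcal M$.
\end{lemma}

Call a pair $(X,\Gamma)$ with $\Gamma\in\R^\Omega\cap\partial\Psi_\kappa(X)$ \emph{regular} if $\Gamma\in\partial\Psi_n(X)$, $\Gamma$ is spanning, $\rank X=R(\Gamma)$, and either $\kappa=n$ or $\|\Gamma\|_*<\kappa$.

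\begin{lemma}\label{lem-reg}
Assume {\rm(H1)} or {\rm(H2)}. The points $(\Gamma,X_\Omega)$ that arise from non-regular pairs with $\rank X\le r$ form a semi-algebraic set of dimension less than $|\Omega|$.
\end{lemma}
\begin{proof}
Suppose first that $\kappa<n$ and $\rank X\ge\kappa$. The pair $(X,\Gamma)$ is a semi-algebraic function of $X+\Gamma$, which has rank at most $r$ by Lemma \ref{lem-sub} (ii). So these pairs form a set of dimension at most $r(n+m-r)<|\Omega|$.

For all other pairs, $\Psi_\kappa(X)=\Psi_n(X)$ and hence $\Gamma\in\partial\Psi_n(X)$. Those with non-spanning $\Gamma$ give points of $\mathcal E_r$. Let $\mathcal M$ be a stratum of spanning matrices. By Lemmas \ref{lem-inj} and \ref{lem-tan}, $\codim\mathcal M\ge\binom{R+1}2$. So the pairs $(USV^\top,\Gamma)$ with $\Gamma\in\mathcal M$ and $S\in\Sy^R_+$ form a set of dimension at most $|\Omega|$. The dimension is smaller if $\codim\mathcal M>\binom{R+1}2$, or if $S$ is required to be singular. Any remaining non-regular pair has $R=\rank X<\kappa<n$ and $\|\Gamma\|_*=\kappa$. By Lemma \ref{lem-kyfan}, this confines $\Gamma$ to a subset of $\mathcal M$ of smaller dimension.
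\end{proof}

\begin{theorem}\label{main}
Assume {\rm(H1)} or {\rm(H2)}, and let $\ell$ be of class $\mathcal C^2$.
\begin{itemize}
\item[(i)] Fix $\nu>0$ and $\kappa\in[n]$. For almost every $B\in\R^\Omega$, every local minimizer of \eqref{prob} of rank at most $r$ is tilt-stable. If $\ell$ is convex, such a minimizer is the only solution of \eqref{prob}, of any rank.
\item[(ii)] Let $\kappa=n$, and let $\nabla^2\ell$ be positive definite everywhere. For almost every $B\in\R^\Omega$, the following holds for all $\nu>0$: every solution of \eqref{prob} of rank at most $r$ is tilt-stable and is the only solution.
\end{itemize}
\end{theorem}
\begin{proof}
If $\overline X$ is a local minimizer, then $\overline\Gamma:=\nu(B-\nabla\ell(\overline X_\Omega))$ belongs to $\R^\Omega\cap\partial\Psi_\kappa(\overline X)$, and
\begin{equation}\label{data}
B=\nu^{-1}\overline\Gamma+\nabla\ell(\overline X_\Omega).
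\end{equation}
The right-hand side is a $\mathcal C^1$ function of $(\overline\Gamma,\overline X_\Omega,\nu)$.

We begin with (ii). The set $\mathcal E_r\times(0,\infty)$ has dimension less than $|\Omega|$, so its image under this function is null. Let $B$ lie outside that image, let $\nu>0$, and let $\overline X$ be a solution of rank at most $r$. Then $\overline\Gamma$ is spanning. Since $\Ker\nabla^2\vartheta(\overline X)=\{H\,|\,H_\Omega=0\}$, the assertion follows from \eqref{ker} and Lemma \ref{lem-crit}.

For (i), Lemma \ref{lem-reg} and \eqref{data} show that, for $B$ outside a null set, $(\overline X,\overline\Gamma)$ is regular whenever $\rank\overline X\le r$. We remove a second null set by applying Sard's theorem to Robinson's normal map \cite{Rob}, in the spirit of \cite{DIL}. For $Z\in\mathcal O$, define
\[
\Phi(Z):=\nu^{-1}\Pi(Z)+\nabla\ell\big((Z-\Pi(Z))_\Omega\big)\quad{\rm and}\quad\Phi_0(Z):=\Pi(Z)_{\Omega^c},
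\]
where $\Omega^c$ is the complement of $\Omega$. The zeros of $\Phi_0$ at which $\Phi_0'(Z)$ maps onto $\R^{\Omega^c}$ form a manifold $\mathcal Z$ of dimension $|\Omega|$. The restriction $\Phi|_{\mathcal Z}$ is a $\mathcal C^1$ mapping into $\R^\Omega$. The dimensions agree, so almost every $B$ is a regular value of it.

Fix $B$ outside both null sets. Let $\overline X$ be a local minimizer of rank at most $r$, and put $\overline Z=\overline X+\overline\Gamma$. By Lemma \ref{lem-proj} and \eqref{ker}, the self-adjoint operator $\Pi'(\overline Z)$ is injective on $\R^{\Omega^c}$. Taking adjoints shows that $\Phi_0'(\overline Z)$ is onto. Thus $\overline Z\in\mathcal Z$ and $\Phi(\overline Z)=B$. If $\Phi'(\overline Z)H=0$, the entries outside $\Omega$ give $\Phi_0'(\overline Z)H=0$. Then $H$ is tangent to $\mathcal Z$, and $H=0$ because $B$ is a regular value. Hence $\Phi$ has a local inverse $\Phi^{-1}$ of class $\mathcal C^1$, defined near $B$ in $\R^{n\times m}$, with $\Phi^{-1}(B)=\overline Z$.

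Suppose that $\Delta\in\partial\Theta(X)$ with $(X,\Delta)$ near $(\overline X,0)$. Then $\Gamma=\Delta+\nu(B-\nabla\ell(X_\Omega))$ lies in $\partial\Psi_\kappa(X)$ and is near $\overline\Gamma$. Since $(\overline X,\overline\Gamma)$ is regular, $\mathbb B_\kappa$ and $\mathbb B_n$ coincide near $\overline\Gamma$. So $X$ is normal to $\mathbb B_n$ at $\Gamma$, that is, $\Gamma=\Pi(X+\Gamma)$. It follows that $\Phi(X+\Gamma)=B+\nu^{-1}\Delta$, and therefore
\begin{equation}\label{loc}
X=\xi(\Delta):=({\rm id}-\Pi)\big(\Phi^{-1}(B+\nu^{-1}\Delta)\big).
\end{equation}
In particular, $\overline X$ is an isolated stationary point and hence a strict local minimizer. So $M_\varepsilon(0)=\{\overline X\}$ for small $\varepsilon$. By compactness, for small $\Delta$ the nonempty set $M_\varepsilon(\Delta)$ lies in the open ball. Then \eqref{loc} gives $M_\varepsilon(\Delta)=\{\xi(\Delta)\}$. Since $\xi$ is of class $\mathcal C^1$, the point $\overline X$ is tilt-stable. If $\ell$ is convex, so is $\Theta$, and uniqueness follows.
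\end{proof}

\begin{remark}\label{rem}\rm
{\bf(a)} If $\kappa=n$ or $\kappa>r$, the first paragraph of the proof of Lemma \ref{lem-reg} is not needed, and part (i) uses only $\dim\mathcal E_r<|\Omega|$. For such $\kappa$, Theorem \ref{thm-dim} extends part (i) to $r=2$ on $2$-connected graphs and to $r=1$ on connected graphs.

{\bf(b)} For $\kappa<n$, the proof is a reduction to the nuclear norm. For almost every $B$, a local minimizer of rank at most $r$ has rank less than $\kappa$, and the dual constraint $\|\Gamma\|_*\le\kappa$ is inactive at it.

{\bf(c)} Under (H1) or (H2), each rank $s\in[r]$ occurs in the least squares model for an open set of data. Indeed, $G_\Omega$ is $s$-connected. By \cite{LSS}, its vertices can be assigned unit vectors in $\R^{n+m-s}$ so that nonadjacent vertices get orthogonal vectors and any $n+m-s$ of the vectors are independent. Their Gram matrix has the form $I-\mathcal B(\Gamma)$ and corank $s$. Any $s$ of the corresponding $p_i$ are independent, so $\Gamma$ is spanning. By Lemma \ref{lem-crit} and \eqref{ker}, $UV^\top$ is a tilt-stable solution for $B=(UV^\top)_\Omega+\nu^{-1}\Gamma$. For nearby data the solution still has rank $s$, because rank is lower semicontinuous and $R(\cdot)$ is upper semicontinuous.
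\end{remark}

The next theorem shows that the connectivity in (H1) cannot be lowered. The construction is modelled on the flexible graphs of Lov\'asz and Yemini \cite{LY} and on the role of spanning trees in Tay's theorem on bodies and bars \cite{Tay}.

\begin{theorem}\label{sharp}
For each $r\ge2$, there is an $(r(r-1)-1)$-connected sampling graph with the following property. For every $\nu>0$, there is a nonempty open set of data for which the least squares model has both a solution of rank $r$ and a solution of larger rank. For such data, no solution is tilt-stable.
\end{theorem}
\begin{proof}
Let $q=r(r-1)$. By Walecki's classical construction, the complete graph on $[q]$ splits into $q/2$ Hamiltonian paths. Label them $T_{\alpha\beta}$ with $1\le\alpha<\beta\le r$. Index both the rows and the columns by triples $(a,\alpha,c)\in[q]\times[r]\times[q]$, and call $a$ the block. Let $\Omega$ contain the $q$ diagonal blocks. For each edge $ab$ of $T_{\alpha\beta}$ with $a<b$, let it also contain the \emph{link} in row $(a,\alpha,b)$ and column $(b,\beta,a)$.

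Distinct links share no vertex. So deleting at most $q-2$ vertices destroys at most $q-2$ links and leaves each block connected. The complete graph on $[q]$ is $(q-1)$-edge-connected, and hence $G_\Omega$ is $(q-1)$-connected.

Let $U_0\in\R^{rq\times r}$ have $q^{-1/2}e_\alpha^\top$ as its row $(\alpha,c)$. Let $\overline B$ be block diagonal with all blocks equal to $(1+\nu^{-1})U_0U_0^\top$. For $B$ near $\overline B$ with diagonal blocks $B_a$, put $\Gamma_a=\Pi(\nu B_a)$ and $X_a=B_a-\nu^{-1}\Gamma_a$. The matrix $X_a$ has rank $r$ and depends smoothly on $B$. Obtain $V_a$ by projecting the columns of $U_0$ onto the row space of $X_a$ and orthonormalizing them. Put $U_a=\Gamma_aV_a$ and $S_a=U_a^\top X_aV_a$. Then $S_a$ is symmetric positive definite, $X_a=U_aS_aV_a^\top$, and $(U_a,V_a,S_a)=(U_0,U_0,I)$ at $B=\overline B$.

Let $\Gamma,U,V$ be block diagonal with blocks $\Gamma_a,U_a,V_a$. Suppose that $S\in\Sy^{qr}_+$ has diagonal blocks $S_a$ and that $X=USV^\top$ agrees with $B$ on the links. Then $\nu(B-X_\Omega)=\Gamma\in\partial\Psi_n(X)$, so $X$ is a solution. We exhibit two such matrices $S$.

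First take $S_{ab}=S_a^{1/2}O_aO_b^\top S_b^{1/2}$ with orthogonal $r\times r$ matrices $O_a$. This $S$ has rank $r$. At $B=\overline B$, the entry of $X$ on the link of $ab\in T_{\alpha\beta}$ is $q^{-1}(O_aO_b^\top)_{\alpha\beta}$. It vanishes, as required, when all $O_a=I$. Its derivative there in skew-symmetric directions $(A_a)$ is $q^{-1}(A_a-A_b)_{\alpha\beta}$. These derivatives can be prescribed arbitrarily, since each $T_{\alpha\beta}$ is a tree. By the implicit function theorem, the link equations have a solution $(O_a)$ for all $B$ near $\overline B$.

Second, take $S_{ab}=S_{ba}^\top=\tau_{ab}e_\alpha e_\beta^\top$ for $ab\in T_{\alpha\beta}$ with $a<b$. The entry of $X$ on the link is $\tau_{ab}$ times a number close to $1/q$. So the link equations have a small solution $(\tau_{ab})$. The resulting $S$ is close to $I$ and has rank $qr>r$.
\end{proof}

Theorem \ref{thm-dim} also applies when the diagonal is free. This gives a sparse, low-rank counterpart of the generic uniqueness results in \cite{AHO,DU}.

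\begin{corollary}\label{cor-sdp}
Let $r\ge2$, and let $G$ be a graph on $[N]$ that is $(r^2-1)$-connected or is a $(2r+2)$-expander. Let $E$ consist of its edges and all pairs $ii$, and fix $A_1,\dots,A_k\in\Sy_E$. Consider
\[
\min\big\{\langle C,Y\rangle\ \big|\ Y\in\Sy^N_+,\ \langle A_j,Y\rangle=b_j\ \text{for}\ j\in[k]\big\}.
\]
For almost every $(C,b)\in\Sy_E\times\R^k$, the following holds. If $Y$ is feasible, $\rank Y\le r$, and $LY=0$ for some positive semidefinite $L=C-\sum_jy_jA_j$, then $Y$ is the only solution. In particular, for almost all edge weights on $G$, a solution of rank at most $r$ of the MaxCut relaxation is its only solution.
\end{corollary}
\begin{proof}
The pair $(C,b)$ is a linear function of $(L,Y_E,y)$, and $\dim(\mathcal E_r\times\R^k)<|E|+k$. So, outside a null set, every $L$ as in the statement is spanning.

For fixed $b$, the projections $Y'_E$ of the feasible points $Y'$ form a convex set. Almost every linear function has at most one minimizer on it, since its support function is differentiable at almost every point where it is finite. The exceptional pairs $(C,b)$ form a semi-algebraic set, which is null by Fubini's theorem.

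Outside both null sets, any solution $Y'$ satisfies $Y'_E=Y_E$ and, by complementarity, $LY'=0$. Lemma \ref{lem-inj} gives $Y'=Y$.

For the constraints $Y_{jj}=b_j$, choose $b>0$ for which the conclusion holds for almost every $C$. A diagonal scaling transfers it to $b=(1,\dots,1)$. There Slater's condition provides $L$, and the diagonal of $C$ does not affect the solutions.
\end{proof}

\section{Conclusion}

We showed that, for almost all data, local minimizers of \eqref{prob} of rank at most $r$ are tilt-stable when the sampling graph is $r(r-1)$-connected with $r\ge3$, or is a $(2r+2)$-expander. For the least squares model, Theorem \ref{main}, Remark \ref{rem} (a) and Theorem \ref{sharp} identify $r(r-1)$ as the exact connectivity threshold for every $r\ge2$.

These results concern well-posedness. They bound neither the distance to an underlying true matrix nor the modulus of tilt stability. We have not optimized the constants in Lemma \ref{lem-exp}, and the sharp rank threshold for random patterns remains to be found.

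\bigskip\noindent
{\bf\large Appendix A: Proof of Lemma \ref{lem-exp}.}
Put $t=2r+2$. It suffices to verify two properties.
\begin{itemize}
\item[(a)] The complement $S$ of a proper $t$-closed set contains at least half of the rows and at least half of the columns.
\item[(b)] If $A$ lies in one side of $G_\Omega$ and $\N(A)$ contains at most half of the other side, then $|\N(A)|\ge(2t+1)|A|$.
\end{itemize}
Indeed, let $A\cup\partial A$ lie in a proper $t$-closed set. By (a), property (b) applies both to the rows and to the columns in $A$. Hence $|\partial A|\ge|\N(A)|-|A|\ge2t|A|$. Below, $S_1$ and $S_2$ are the sets of rows and columns in $S$, and $e(\cdot,\cdot)$ counts edges.

\medskip\noindent
{\bf Part (i).} Splitting off the leading singular pair gives the mixing inequality
\[
e(A,A')\le\frac{d|A||A'|}n+2\sqrt{d|A||A'|}
\]
for sets $A,A'$ on opposite sides. For (a), assume by symmetry that $|S_1|\ge|S_2|$. Since $e(S_1,S_2)\ge(d-t)|S_1|$, we get $d|S_2|/n\ge d-t-2\sqrt d\ge d/2$. For (b), take $A'=\N(A)$. Then $d|A|\le d|A|/2+2\sqrt{d|A||\N(A)|}$, so $|\N(A)|\ge d|A|/16\ge(2t+1)|A|$.

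\medskip\noindent
{\bf Part (ii).} Here $pn\ge10t$. We may assume that $\eta:=me^{-pn/200}\le1/2$. By Chernoff's bound, outside an event of probability at most $2\eta$, all rows have degree at least $0.9pm$ and all columns have degree at least $0.9pn$.

For a nonempty vertex set $S$, put $\theta=\max\{|S_1|/n,|S_2|/m\}$, so that $\theta m\ge|S|/2$. If the degree bounds hold and the complement of $S$ is $t$-closed, then $e(S_1,S_2)\ge0.8\,\theta pnm$. If $S$ contains less than half of one side, the mean of $e(S_1,S_2)$ is at most $\theta pnm/2$. By Chernoff's bound, the inequality $e(S_1,S_2)\ge0.8\,\theta pnm$ then has probability at most $e^{-0.06\,\theta pnm}\le e^{-pn|S|/200}$. The sum over all nonempty $S$ is at most $e^{2\eta}-1\le4\eta$. This proves (a) outside these events.

Let $A$ lie in one side, with $1\le|A|\le\lceil1/p\rceil$, and let $n'\ge n$ be the size of the other side. Then $|\N(A)|$ is binomial with mean
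\[
\mu\ge n'(1-e^{-p|A|})\ge0.43\,pn|A|,
\]
because $p|A|\le2$. The event $|\N(A)|<0.8\mu$ has probability at most $e^{-0.02\mu}\le e^{-pn|A|/200}$, and the sum over $A$ is again at most $4\eta$. Outside these events, $|\N(A)|\ge3t|A|$ for all such $A$. Moreover, $|\N(A)|\ge0.8(1-e^{-1})n'>n'/2$ when $|A|=\lceil1/p\rceil$, and hence also for larger $A$. This proves (b), and the total probability of failure is at most $10\eta$.\hfill$\Box$

\bigskip\noindent
{\bf\large Appendix B: Proof of Lemma \ref{lem-kyfan}.}
Suppose that $\|\Gamma\|_*=\kappa$ for all $\Gamma\in\mathcal M$ near some $\overline\Gamma\in\mathcal M$, and let $U,V$ belong to $\overline\Gamma$. Renumber the columns so that the first $R$ rows of $V$ form an invertible matrix $V_1$. Split matrices as $\Gamma=[\Gamma_1\ \Gamma_2]$, where $\Gamma_1$ has $R$ columns. No right singular vector of $\overline\Gamma$ for the singular value $1$ vanishes on $[R]$, so $\|\overline\Gamma_2\|<1$.

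When $\|\Gamma_2\|<1$, put $Q=(I-\Gamma_2\Gamma_2^\top)^{-1}$. Since $I-\Gamma\Gamma^\top=Q^{-1}-\Gamma_1\Gamma_1^\top$, we have $\|\Gamma\|\le1$ and $R(\Gamma)=R$ if and only if
\begin{equation}\label{schur}
\Gamma_1^\top Q\,\Gamma_1=I .
\end{equation}
At $\overline\Gamma$, the relations $\overline\Gamma V=U$ and $\overline\Gamma^\top U=V$ give $Q\overline\Gamma_1=UV_1^{-1}$. As $\overline\Gamma$ is spanning, the rows of this matrix indexed by $\N(j)$ have rank $R$ for each column $j\in[R]$. Hence the derivative of the left-hand side of \eqref{schur} with respect to the observed entries of $\Gamma_1$ maps onto $\Sy^R$. Near $\overline\Gamma$, equation \eqref{schur} thus defines a manifold in $\R^\Omega$ of codimension $\binom{R+1}2$ that contains $\mathcal M$. The two manifolds coincide near $\overline\Gamma$.

Given $C=[C_1\ C_2]\in\R^\Omega$ with $\|C_2\|<1$, we build a solution $\Gamma(C)$ of \eqref{schur} with $\Gamma_2=C_2$. For $j=1,\dots,R$ in turn, let $z_j$ be the orthogonal projection of the $j$th column of $C$ onto
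\[
\big\{x\in\R^n\ \big|\ x\ \text{is supported on}\ \N(j),\ x^\top Qz_h=0\ \text{for}\ h<j\big\}.
\]
Take $z_j/(z_j^\top Qz_j)^{1/2}$ as the $j$th column of $\Gamma(C)$. At $C=\overline\Gamma$, the vectors $z_j$ are the columns of $\overline\Gamma_1$, and the restrictions of $Qz_1,\dots,Qz_{j-1}$ to $\N(j)$ are independent. So the construction is well defined outside the zero set of a polynomial that does not vanish at $\overline\Gamma$. Outside this zero set, $\Gamma(C)$ is continuous, and the vectors $z_j$ and the matrix
\[
\Gamma(C)\Gamma(C)^\top=C_2C_2^\top+\sum_{j=1}^R\frac{z_jz_j^\top}{z_j^\top Qz_j}
\]
are rational in $C$. Also $\Gamma(\overline\Gamma)=\overline\Gamma$.

With $\sigma_i(\Gamma)$ the $i$th largest singular value, the product
\[
\chi(\Gamma):=\prod_{\epsilon\in\{-1,1\}^n}\Big(\kappa-\sum_{i=1}^n\epsilon_i\sigma_i(\Gamma)\Big)
\]
is a symmetric polynomial in the $\sigma_i(\Gamma)^2$, hence a polynomial in the entries of $\Gamma\Gamma^\top$. The rational function $\chi(\Gamma(C))$ vanishes near $\overline\Gamma$, so it vanishes wherever the construction is defined. Choose such a $C$ with $\|C_2\|_*<1$. Then $\|\Gamma(C)\|\le1$, and $\sigma_{R+i}(\Gamma(C))\le\sigma_i(C_2)$ by interlacing. Therefore $\|\Gamma(C)\|_*<R+1\le\kappa$. All factors of $\chi(\Gamma(C))$ are then positive, which is a contradiction.\hfill$\Box$

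\end{document}
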